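# A short convergence proof for Zhang's two-term Hestenes-Stiefel method on strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** L. Zhang proved that a two-term version of the Hestenes-Stiefel (HS) method, with a parameter $\rho\in[0,1)$ and the Wolfe line search, converges globally for strongly convex functions with a Lipschitz gradient and a bounded level set. We give a shorter, self-contained proof. It rests on one inequality for the slope along the search direction, and needs no bound on the scaling parameter $\theta_k$ or on the length of the direction. The same inequality gives Zhang's theorem on a modified method, for which convexity is not assumed. It also shows that the unmodified method with the Wolfe line search converges for every $\rho\in[0,1]$ on any continuously differentiable convex function with a bounded level set.

**Mathematical subject classification:** 90C30, 65K05.

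**Key words:** HS method, Wolfe line search, angle condition, global convergence.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. To solve

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

a line search method chooses directions $d_k$ and stepsizes $\alpha_k>0$, and sets

$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$. All norms are Euclidean.

The HS conjugate gradient method [4] takes $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, where

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}. \tag{1.3}$$

After an inexact line search this direction may point uphill. Zhang [9] restored descent by multiplying $g_{k+1}$ by a factor $\theta_{k+1}$ that depends on a parameter $\rho$. The main result of that paper [9, Theorem 3.4] says that $g_k\to0$ under the Wolfe line search if $\rho\in[0,1)$, the initial level set is bounded, and $f$ is strongly convex with a Lipschitz gradient near that set.

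The proof in [9] is the simplest earlier one that we know. It establishes a sufficient descent lemma and then bounds $|\beta_k|$, $|\theta_k|$ and $\|d_k\|/\|g_k\|$ in turn. It concludes by quoting the theorem of Zoutendijk [10] and Wolfe [8].

For exact line searches a more direct argument has long been available. In that case $d_k$ is orthogonal to $g_{k+1}$, and Polak and Ribière [6] used this to bound the angle between $d_{k+1}$ and $-g_{k+1}$ for strongly convex $f$. Das Gupta et al. [3] sharpened the bound, and also exploited the fact that an exact search ignores the length of the direction. Powell [7] gave a recursion between consecutive angles. For inexact searches, Cheng [2] obtained descent by replacing $d_k$ with its component orthogonal to $g_{k+1}$. Related families of descent methods are studied in [1, 5].

Our proof combines Cheng's projection with the angle argument of Polak and Ribière. Up to a positive factor, Zhang's direction is $-g_{k+1}$ plus a vector orthogonal to $g_{k+1}$. The Wolfe conditions involve only the step $s_k$, so this factor never has to be bounded. One inequality then replaces the sufficient descent lemma and the three bounds, and no convergence result is quoted.

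Section 2 recalls the algorithm and rewrites its direction. Section 3 proves Zhang's theorem. Section 4, which is not needed for that proof, applies the same inequality to nonconvex functions, to convex functions and to the case $\rho=1$.

## 2 The algorithm and a formula for its direction

The following is Algorithm 2.1 of [9].

**Algorithm 2.1** (Zhang's two-term HS method).

**Step 0:** Fix $\rho\in[0,1]$ and $x_0\in\mathbb R^n$. Put $d_0=-g_0$ and $k=0$.

**Step 1:** Find $\alpha_k>0$ by a line search and define $x_{k+1}$ by (1.2).

**Step 2:** With $\beta_{k+1}$ as in (1.3), put

$$d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_{k+1}d_k,\qquad 
\theta_{k+1}=1+\beta_{k+1}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}-\rho\,\frac{g_{k+1}^Td_k}{d_k^Ty_k}. \tag{2.1}$$

**Step 3:** Increase $k$ by one and return to Step 1.

The method stops if it reaches a stationary point, so we assume throughout that $g_k\ne0$ for all $k$.

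The vector $d_{k+1}$ is unchanged if $d_k$ is replaced by $s_k$ in (1.3) and (2.1). Making this replacement and collecting the two terms that contain $g_{k+1}^Ty_k$, we obtain

$$(s_k^Ty_k)\,d_{k+1}=-D_k\,g_{k+1}+(g_{k+1}^Ty_k)\,p_k, \tag{2.2}$$

where

$$D_k=s_k^Ty_k-\rho\,g_{k+1}^Ts_k,\qquad p_k=s_k-\frac{g_{k+1}^Ts_k}{\|g_{k+1}\|^2}\,g_{k+1}. \tag{2.3}$$

Here $p_k$ is the component of $s_k$ orthogonal to $g_{k+1}$. Thus $g_{k+1}^Tp_k=0$ and $\|p_k\|\le\|s_k\|$.

## 3 Convergence properties

We use the hypotheses of [9].

**Assumption A.**

(i) The set $\Omega=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$ is bounded, and hence compact.

(ii) There are a neighborhood $N$ of $\Omega$ and a constant $L>0$ with

$$\|g(x)-g(x')\|\le L\|x-x'\|\qquad\text{for all }x,x'\in N. \tag{3.1}$$

Given $0<\delta<\sigma<1$, the Wolfe line search requires $f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k$ and $g_{k+1}^Td_k\ge\sigma g_k^Td_k$. We express this through the downhill slope

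$$u_k=-\frac{g_k^Td_k}{\|d_k\|},$$

which does not depend on the length of $d_k$. Since $g_k^Ts_k=-u_k\|s_k\|$, the two Wolfe conditions read

$$f_k-f_{k+1}\ge\delta\,u_k\|s_k\|, \tag{3.2}$$

$$s_k^Ty_k\ge(1-\sigma)\,u_k\|s_k\|. \tag{3.3}$$

Substituting $g_{k+1}=g_k+y_k$ in (2.3) also gives

$$D_k=(1-\rho)\,s_k^Ty_k+\rho\,u_k\|s_k\|. \tag{3.4}$$

The following lemma uses neither Assumption A nor the line search.

**Lemma 3.1.** *If $s_k^Ty_k>0$ and $D_k>0$, then $u_{k+1}>0$ and*

$$\|g_{k+1}\|\le\Big(1+\frac{\|s_k\|\,\|y_k\|}{D_k}\Big)u_{k+1}. \tag{3.5}$$

**Proof.** By (2.2), $d_{k+1}$ is a positive multiple of

$$v=-g_{k+1}+\frac{g_{k+1}^Ty_k}{D_k}\,p_k.$$

Since $g_{k+1}^Tp_k=0$, we have $v\neq0$ and $u_{k+1}=\|g_{k+1}\|^2/\|v\|$. Since $\|p_k\|\le\|s_k\|$, we have $\|v\|\le(1+\|s_k\|\|y_k\|/D_k)\|g_{k+1}\|$. These two facts give (3.5). ∎

We can now prove Zhang's theorem.

**Theorem 3.2** ([9, Theorem 3.4]). *Let Assumption A hold, and suppose that for some $\mu>0$*

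$$(g(x)-g(x'))^T(x-x')\ge\mu\|x-x'\|^2\qquad\text{for all }x,x'\in N. \tag{3.6}$$

*Then for every $\rho\in[0,1)$, Algorithm 2.1 with the Wolfe line search gives $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** Put $C=1+L/((1-\rho)\mu)$. We claim that for all $k$,

$$x_k\in\Omega\qquad\text{and}\qquad\|g_k\|\le Cu_k. \tag{3.7}$$

This holds for $k=0$ because $u_0=\|g_0\|$. If it holds for $k$, then $u_k>0$, so $s_k\ne0$ and $x_{k+1}\in\Omega$ by (3.2). By (3.1), (3.4) and (3.6),

$$\|y_k\|\le L\|s_k\|,\qquad D_k\ge(1-\rho)s_k^Ty_k\ge(1-\rho)\mu\|s_k\|^2>0.$$

Lemma 3.1 now gives (3.7) for $k+1$.

Next, (3.3) yields $(1-\sigma)u_k\le\|y_k\|\le L\|s_k\|$. Hence, by (3.2) and (3.7),

$$f_k-f_{k+1}\ge\frac{\delta(1-\sigma)}{L}\,u_k^2\ge\frac{\delta(1-\sigma)}{LC^2}\,\|g_k\|^2. \tag{3.8}$$

The decreasing sequence $\{f_k\}$ converges because $\Omega$ is compact. So the left side tends to zero, and therefore $g_k\to0$. ∎

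**Remark 3.1.** The first inequality in (3.8) is the classical one-step estimate of [8, 10]. The saving over [9] lies in (3.7), whose proof works for any positive stepsizes that do not increase $f$.

The bound $\|d_k\|\le M\|g_k\|$ on which [9] relies is false in that generality when $\rho>0$. For $f(x)=x^2/2$, $x_0=1$ and $\alpha_0\in(0,1)$, formula (2.2) gives

$$d_1=-\Big(1-\rho+\frac{\rho}{\alpha_0}\Big)g_1.$$

Thus $|d_1|/|g_1|\to\infty$ as $\alpha_0\to0$, while $u_1=|g_1|$. The estimate of $\theta_k$ in [9] invokes the second Wolfe condition to exclude this growth. Working with $u_k$ makes that step unnecessary.

## 4 Applications

Other lower bounds for the denominator in (3.5) give further results. We begin with Algorithm 3.1 of [9], which is designed for nonconvex functions.

**Algorithm 4.1** (Zhang's modified two-term HS method). Fix $\varepsilon>0$ and run Algorithm 2.1 with $z_k=y_k+\varepsilon s_k$ in place of $y_k$ in (1.3) and (2.1).

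**Theorem 4.1** ([9, Theorem 3.6]). *Let Assumption A hold. Then for every $\rho\in[0,1]$, Algorithm 4.1 with the Wolfe line search gives $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** Formulas (2.2) and (2.3) and the proof of Lemma 3.1 treat $y_k$ as an arbitrary vector. They therefore apply to Algorithm 4.1 with $y_k$ replaced by $z_k$ and $D_k$ replaced by $D_k+\varepsilon\|s_k\|^2$.

Suppose that $x_k\in\Omega$ and $u_k>0$. Then (3.2), (3.3) and (3.4) give $x_{k+1}\in\Omega$, $s_k^Tz_k>s_k^Ty_k>0$ and $D_k>0$. Also $\|z_k\|\le(L+\varepsilon)\|s_k\|$. By the lemma and induction, (3.7) holds with $C=2+L/\varepsilon$. The last paragraph of the proof of Theorem 3.2 uses no convexity and applies unchanged. ∎

For the unmodified method, the constants $L$ and $\mu$ can both be dropped when $f$ is convex. Inequality (4.1) below is an analogue, for Wolfe steps, of Powell's recursion [7] for exact line searches.

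**Theorem 4.2.** *Suppose that $\Omega$ is bounded and that the continuously differentiable function $f$ is convex on an open convex set $U\supset\Omega$. Then for every $\rho\in[0,1]$, Algorithm 2.1 with the Wolfe line search gives $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** If $u_k>0$, then (3.3) and (3.4) show that $s_k^Ty_k$ and $D_k$ are both at least $(1-\sigma)u_k\|s_k\|>0$. By Lemma 3.1 and induction, for all $k$ we have $u_k>0$ and

$$\|g_{k+1}\|\le u_{k+1}+\frac{u_{k+1}}{u_k}\cdot\frac{\|y_k\|}{1-\sigma}. \tag{4.1}$$

By (3.2), the iterates stay in $\Omega$, the values $f_k$ decrease to a finite limit $\bar f$, and $g_k^Ts_k\to0$.

We next show that $y_k\to0$. Let $(a,b)$ be a limit point of the pairs $(x_k,x_{k+1})$. Then $f(a)=f(b)=\bar f$ and $g(a)^T(b-a)=0$. The convex function $h(x)=f(x)-g(a)^T(x-a)$ is stationary at $a$, so $a$ minimizes it on $U$. Since $h(b)=h(a)$, the point $b$ is a minimizer too, and hence $g(b)=g(a)$. As $\Omega\times\Omega$ is compact and $g$ is continuous, it follows that $y_k\to0$.

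By (3.3), $0<(1-\sigma)u_k\le\|y_k\|$. Thus $u_k\to0$, and so $u_{k+1}\le u_k$ for infinitely many $k$. Along these indices (4.1) gives $g_{k+1}\to0$. Some limit point of $\{x_k\}$ is therefore stationary, and convexity gives $\bar f=\min_Uf$. Every limit point has the value $\bar f$, so every limit point is stationary. By compactness, $g_k\to0$. ∎

The experiments in [9] favor $\rho=1$. For Algorithm 2.1 with this value, [9, Corollary 3.5] requires the strong Wolfe line search with $\sigma<1/2$. Neither restriction is needed.

**Corollary 4.3.** *Theorem 3.2 remains true for $\rho=1$.*

**Proof.** The set $N$ was not assumed to be convex, so we must construct $U$. If $\Omega$ were not convex, there would be points $a\ne b$ with $f(a)=f(b)=f(x_0)$ and $f>f(x_0)$ on the open segment between them. Then $g(a)^T(b-a)\ge0\ge g(b)^T(b-a)$, contrary to (3.6).

Hence $\Omega$ is convex and compact. For small $r>0$, the open convex set $U=\{x:\operatorname{dist}(x,\Omega)<r\}$ lies in $N$. By (3.6), $f$ is convex on $U$, and Theorem 4.2 applies. ∎

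## 5 Conclusions

Zhang's theorem for strongly convex functions follows from the orthogonal decomposition (2.2) and the two Wolfe inequalities, with no estimate of $\theta_k$ or $\|d_k\|$. The resulting inequality (3.5) also proves convergence of the modified method under Assumption A alone. For the unmodified method, it extends convergence under the Wolfe line search to all $\rho\in[0,1]$ and to all continuously differentiable convex functions with a bounded level set. The three-term method and the other variants in [9] are not treated here.
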